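# The Empirical Content of Bayesian Social Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Agents on a network repeatedly report their beliefs about a state with finitely many values. This paper asks which updating rules can be reproduced by Bayesian agents who share a prior, know the network, and have common knowledge of rationality. The prior may be misspecified, but it must contain the true distribution as a component and cannot vary with the network. For strongly connected networks and beliefs bounded away from zero, a rule can be reproduced for every true distribution if and only if belief movement and disagreement, summed over all dates, are bounded. For a given distribution with finite support, the condition is that this sum be finite on the support. In particular, one common prior makes a given group of Bayesian agents follow DeGroot's averaging rule exactly, at every date and on every strongly connected network. If agents on a fixed network observe only guesses of a binary state, and true signals take finitely many values, the only restriction is a sure-thing principle.

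## 1 Introduction

Research on learning in networks is organized around two models. In the Bayesian model, each agent remembers everything she has heard and reasons about where her neighbors got their information. In the model of DeGroot (1974), she averages the latest opinions around her. Averaging counts the same evidence many times, so it is usually treated as a departure from rationality (DeMarzo, Vayanos, and Zwiebel, 2003). Experiments have been designed to tell the two models apart (Chandrasekhar, Larreguy, and Xandri, 2020; Grimm and Mengel, 2020). To interpret them, one needs to know which predictions come from Bayesian rationality and which from assumptions about the prior.

Molavi (2021) answers this question for a single update based on exogenous signals. Almost any change in beliefs is Bayesian if agents may expect signals that never arrive. That argument does not settle the question for a network. The signals an agent receives there are other agents' posteriors, so the analyst cannot choose their distribution freely. Any announcement that one agent expects must be the correct posterior of some type of her neighbor. That type's earlier announcements must be justified in turn, and all these types must fit into one probability distribution.

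This paper characterizes the rules for which this can be done. The state space is finite, networks are strongly connected, and beliefs are bounded away from zero. At each date, take the largest distance between a belief held at that date and a belief held at the previous date, possibly by a different agent. Call the sum of these distances the *total discrepancy*. The main result is that a rule is consistent with Bayesianism for every true distribution of signals if and only if its total discrepancy is bounded. For a given distribution with finite support, it is consistent if and only if the total discrepancy is finite on that support.

It follows that DeGroot's rule is exactly Bayesian. The agents have perfect recall, share a prior, and understand one another's reasoning. The prior agrees with the true joint distribution of state and signals conditional on an event of positive probability, and that probability is close to one when signals are weak. The same prior works on all networks, so an analyst who rewires the network still cannot separate the two models. Bayesianism does restrict behavior beyond requiring eventual agreement, however. Some averaging rules reach consensus too slowly to be Bayesian.

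Two further theorems concern other versions of the question. The first shows that DeGroot's rule cannot be rationalized, when initial beliefs differ, by a prior that allows only the signals that really occur. The second treats agents who see only binary guesses, as in the experiments above. On a fixed network with finitely many true signals, such behavior is Bayesian if and only if it obeys a sure-thing principle. Following the local majority obeys it.

The closest earlier work concerns dialogues between two agents. Geanakoplos and Polemarchakis (2023) show that essentially any finite transcript of opinions is Bayesian. Di Tillio, Lehrer, and Samet (2022) show that an infinite transcript is consistent with a common prior if and only if every sequence selected from the two speakers' opinions could come from a single Bayesian. With two agents, two states, and one signal profile, my characterization is essentially theirs. The contribution here is to treat directed networks, in which announcements are not public, and entire updating rules, with one prior serving every signal profile and every network.

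The paper also borrows several ideas. Adding signals that never occur is Molavi's (2021) device; see Shmaya and Yariv (2016) for a related analysis. Adding types to support the beliefs of other types follows Lipman (2003) and the papers on dialogues. The necessity proof sharpens the convexity argument used for agreement on networks (Parikh and Krasucki, 1990; Gale and Kariv, 2003). Other foundations for averaging rules rely on imperfect recall (Molavi, Tahbaz-Salehi, and Jadbabaie, 2018) or on a changing state (Dasaratha, Golub, and Hak, 2023). Neither is present here.

## 2 Setup

This section describes what the analyst observes and what counts as a Bayesian explanation of it.

### 2.1 The Environment

The state $x$ lies in a finite set $X$ with at least two elements. There are $n\ge2$ agents, who initially hold the belief $\mu^*\in\Delta(X)$. Agent $i$ then receives a private signal $s_i$ from a standard Borel space $S_i$. Let $S=\prod_iS_i$. The true distribution of state and signals is $\mathbb P\in\Delta(X\times S)$. Its marginal on $S$ is $\mathbb P_S$, and $\pi_s$ is the true conditional distribution of $x$ given $s$.

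A network $G$ gives each agent $i$ a set $N_i^G$ of other agents whom she observes. Every network is assumed to be strongly connected. The analyst can place the agents on any network in a nonempty set $\mathcal G$, which may contain all such networks. This choice is public and carries no information about the state or signals.

At each date $t=0,1,\dots$, the agents simultaneously announce their beliefs. Agent $i$'s history $h_{it}$ lists the announcements made before date $t$ by the agents she observes, with the speakers identified. The history $h_{i0}$ is empty. An *updating rule* $\varphi$ is a family of measurable maps $\varphi_{it}(s_i,h_{it})\in\Delta(X)$. Write $\mu^G_{it}(s)$ for the announcements it generates. I assume the rule is *interior*: for some $\varepsilon>0$, the belief $\mu^*$ and all the beliefs $\mu^G_{it}(s)$ give every state probability at least $2\varepsilon$.

Let $\|\cdot\|$ be the maximum norm on $\mathbb R^X$, and set $\mu^G_{i,-1}(s)=\mu^*$. The *total discrepancy* is

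$$
V^G(s)=\sum_{t=0}^\infty\ \max_{i,j}\big\|\mu^G_{it}(s)-\mu^G_{j,t-1}(s)\big\|.
$$

It is finite exactly when each agent's revisions are summable and the gaps between agents are summable. Throughout, $K$ denotes a constant that depends only on $n$, $|X|$, and $\varepsilon$ and may change from line to line.

### 2.2 Consistency with Bayesianism

The agents may believe in signals that do not in fact occur. Their prior is therefore defined on larger signal spaces $\Theta_i\supseteq S_i$. Let $\Theta=\prod_i\Theta_i$, and regard $\mathbb P$ as a distribution on $X\times\Theta$.

**Definition 1.** Given $\mathbb P$ and $\mathcal G$, the rule $\varphi$ is *consistent with Bayesianism* if there are standard Borel spaces $\Theta_i$ containing $S_i$ as Borel subsets, a prior $\mathbb Q\in\Delta(X\times\Theta)$, and measurable strategies $\psi^G_{it}(\theta_i,h_{it})$ such that:

(a) the $X$-marginal of $\mathbb Q$ is $\mu^*$;

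(b) $\mathbb P\le c\,\mathbb Q$ for some constant $c$;

(c) on each $G\in\mathcal G$, when everyone uses $\psi^G$, agent $i$'s announcement at date $t$ equals $\mathbb Q(x\in\cdot\mid\theta_i,h_{it})$, $\mathbb Q$-almost surely, for all $i$ and $t$;

(d) on each $G\in\mathcal G$, for $\mathbb P_S$-almost every $s$, the announcements generated by $\psi^G$ at $\theta=s$ are $\mu^G_{it}(s)$.

Condition (b) is Molavi's (2021) uniform absolute continuity requirement, imposed here on state and signals jointly. It prevents the explanation from relying on events of subjective probability zero. Condition (c) applies to every type, including those that never occur, and so expresses common knowledge of Bayesian rationality. The strategies may depend on the whole network. The prior may not.

## 3 The Empirical Content of Bayesian Social Learning

### 3.1 The Main Result

**Theorem 1.** *Let $\varphi$ be an interior rule and $\mathcal G$ a set of strongly connected networks.*

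*A. The rule is consistent with Bayesianism for every true distribution $\mathbb P$ if and only if $\sup_{G\in\mathcal G,\,s\in S}V^G(s)<\infty$.*

*B. If $\mathbb P_S$ has finite support, the rule is consistent with Bayesianism if and only if $V^G(s)<\infty$ for every $G\in\mathcal G$ and every $s$ in the support.*

*C. Let $\mathbb P$ be arbitrary and $v>0$. Suppose that, almost surely, $\|\pi_s-\mu^*\|\le v$ and $V^G(s)\le v$ for all $G\in\mathcal G$. Then the rule is consistent with Bayesianism under a prior*

$$
\mathbb Q=\gamma\,\mathbb P+(1-\gamma)\,\mathbb Q',\qquad \gamma\ge e^{-Kv},\qquad \mathbb Q'(X\times S)=0.
$$

*Proof of the "if" directions and of part C.* The condition on $\pi_s$ is automatic when $v\ge1$, so it suffices to prove part C. The construction adds types who imitate the observed beliefs for a time and then make an announcement that is recognizably unusual.

**Step 1: Types and scenarios.** Let $\Delta_\varepsilon$ be the set of beliefs that give every state probability at least $\varepsilon$. The random variables $\mu^G_{it}(s)$ have countably many atoms in all. Choose a countable dense set $B\subset\Delta_\varepsilon$ that avoids these atoms, and fix $b\in B$. An *alarm* is an element of $B$ or a point mass $\delta_x$. After discarding a null set of signal profiles, no $\mu^G_{it}(s)$ is an alarm and the hypotheses of part C hold everywhere. Fix $s$ until Step 3, and call $p^G_{it}=\mu^G_{it}(s)$ the *script*.

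A *type* $\theta$ of agent $i$ is a label together with a plan. For each $G$, the plan gives an exit date $\tau^G(\theta)\in\{0,1,\dots,\infty\}$ and, if that date is finite, an alarm. Her planned announcement $a^G(\theta,t)$ is $p^G_{it}$ before the exit date and her alarm at that date. Each agent has one *ordinary* type, who never exits. All other types are *auxiliary*.

A *scenario* $\sigma$ consists of a type for each agent and a vector $m_\sigma\in\mathbb R^X_+$ of masses on states. Its total mass is $|m_\sigma|=\sum_xm_\sigma(x)$. It is *live* for $i$ at $(G,t)$ if neither $i$ nor anyone in $N_i^G$ has an exit date before $t$. Given a family of scenarios, define the *error* of a type $\theta$ of agent $i$ at a finite date $t\le\tau^G(\theta)$ by

$$
E^G(\theta,t)=\sum_\sigma\big(m_\sigma-|m_\sigma|\,a^G(\theta,t)\big). \tag{1}
$$

The sum is over scenarios that contain $\theta$ and are live for $i$ at $(G,t)$. The error is zero when the planned announcement is the conditional distribution of the state given those scenarios.

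Only two kinds of scenario are used.

- A scenario is *regular* if, in each network, there is a date $\tau\in\{n,n+1,\dots,\infty\}$ such that nobody exits before $\tau$ and all agents but at most one have exit date $\tau$. Every agent observes someone, so such a scenario is live for any given agent exactly when $t\le\tau$.
- A *probe of level* $u\le n$ has all its mass on one state $x$. One of its types, the *host*, has exit date at least $u$ in every network. The others, the *guests*, are auxiliary types introduced for this probe. In each network, a guest exits either at $u-1$ with alarm $b$ or at $u$ with alarm $\delta_x$. A guest appears in no other scenario except as the host of probes of lower level.

**Step 2: Eliminating the errors.** Begin with the *root* scenario, which has the ordinary types and mass vector $\pi_s$. For each $G$, Lemma 1 of the appendix supplies regular scenarios of total mass at most $e^{Kv}-1$ that eliminate all errors in $G$ at dates $t>n$. These scenarios are not live after date $n$ in any other network. Add them for all $G\in\mathcal G$, using distinct auxiliary types for distinct networks.

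At early dates the networks cannot be treated separately, because an agent's information does not yet depend on distant links. Define equivalence relations $\sim_{it}$ on $\mathcal G$ as follows. All networks are equivalent at $t=0$. For $t\ge1$,

$$
G\sim_{it}H\iff N_i^G=N_i^H\ \text{ and }\ G\sim_{j,t-1}H\text{ for all }j\in N_i^G. \tag{2}
$$

Thus $G\sim_{it}H$ means that every agent fewer than $t$ observation links from $i$ has the same neighborhood in both networks. Call a family indexed by networks *$(i,t)$-local* if it is constant on these equivalence classes. By induction, $p^G_{it}$ is $(i,t)$-local. By strong connectivity, the classes are singletons when $t=n$.

At dates $t\le n$, every scenario constructed so far is live for everyone in every network. The planned announcements at these dates lie in $\Delta_\varepsilon$. They are local, because they equal the script when $t<n$. Hence the errors (1) are local too. The root contributes at most $2v$ to the norm of an error, and any other scenario contributes at most its mass.

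Lemma 2 of the appendix cancels a local error, without changing any other error, using probes whose total mass is at most $K$ times its largest norm. Apply it to every type constructed so far and every $t\le n$. The result is a countable family in which all errors vanish. After enlarging $K$, the scenarios other than the root have total mass at most $e^{Kv}-1$.

**Step 3: The prior.** If scenarios of zero mass are retained, the labels and exit dates in this construction do not depend on $s$. The masses and alarms are measurable functions of $s$. Let $L_i$ be the countable set of labels of agent $i$'s auxiliary types, and set

$$
\Theta_i=S_i\sqcup(S\times L_i)\sqcup X.
$$

In the family built for $s$, give the ordinary type the signal $s_i$, and give the auxiliary type with label $\ell$ the signal $(s,\ell)$. In particular, an ordinary type is not told the other agents' signals. Let $\theta(\sigma,s)$ be the resulting signal profile in scenario $\sigma$, and define

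$$
\widetilde{\mathbb Q}=\int\sum_\sigma m_\sigma(s)\otimes\delta_{\theta(\sigma,s)}\ \mathbb P_S(ds).
$$

The roots contribute exactly $\mathbb P$. Every other scenario lies outside $X\times S$. The mass of each state satisfies

$$
\widetilde{\mathbb Q}_X(x)\le\mu^*(x)+v+e^{Kv}-1.
$$

Since $\mu^*(x)\ge2\varepsilon$, this is at most $c\mu^*(x)$, where $c=e^{Kv}$ for a larger $K$. For each $x$, add mass $c\mu^*(x)-\widetilde{\mathbb Q}_X(x)$ at the point where the state and every agent's signal equal $x$. Divide by $c$ to obtain $\mathbb Q$. This prior satisfies (a) and (b) and has the required form with $\gamma=1/c$.

**Step 4: The strategies.** Fix $G$. Call an ordinary or auxiliary type *calm* at date $t$ if she has heard no alarm and her exit date is at least $t$. Define announcements recursively in $t$:

1. A calm ordinary type announces $\varphi_{it}(s_i,h_{it})$. A calm auxiliary type makes her planned announcement.
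2. A guest of a level-$u$ probe with state $x$ announces $\delta_x$ at date $u$ if she has heard no point mass.
3. In every other case, the agent announces a measurable version of her posterior under $\mathbb Q$.

The first two instructions agree when both apply. Which instruction applies depends only on the agent's signal and history.

I claim that an agent is calm exactly when her scenario is live for her, and that a calm agent has heard only the script. In a regular scenario, everyone follows the script before $\tau$. At $\tau$, all but at most one agent sound an alarm, and nobody is calm afterward. In a probe of level $u$, everyone is calm through date $u-1$. The only departures from the script by then are announcements of $b$ by guests with exit date $u-1$. This proves the claim for $t\le u$. At date $u$ no point mass has yet been heard, so every guest announces $\delta_x$. Nobody is calm afterward.

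Now let $g(\theta_i,h_{it})$ be a bounded measurable function that vanishes unless $i$ is calm. Write $h^G_{it}(s)$ for her history under the script. By the claim,

$$
c\int g\,(\delta_x-\psi^G_{it})\,d\mathbb Q
=\int\sum_\theta g\big(\theta,h^G_{it}(s)\big)\,E^G(\theta,t)\ \mathbb P_S(ds)=0.
$$

The sum is over agent $i$'s types with exit date at least $t$ in the family built for $s$, each identified with her signal. Thus announcements under the first instruction are Bayesian posteriors.

For the second instruction, consider a guest of a level-$u$ probe. Her signal includes $s$. Every other scenario containing her is a probe of lower level, in which all other agents announce a point mass before date $u$. If she has heard none, she therefore knows her scenario, and her posterior is $\delta_x$.

The third instruction is Bayesian by definition, so (c) holds. In a root, everyone stays calm and follows $\varphi$ forever, so (d) holds. $\square$

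*Proof of the "only if" directions.* Suppose Definition 1 holds with constant $c$. Fix $G$ and an atom $s$ of $\mathbb P_S$. Write $p_{it}=\mu^G_{it}(s)$ and $\rho=\mathbb Q(\theta=s)\ge\mathbb P_S(s)/c$.

I first bound each agent's own movement. This bound is familiar (Burkholder, 1966; Di Tillio, Lehrer, and Samet, 2022). Let $A_t$ be the event that agent $i$'s signal and date-$t$ history are those she has at $s$. These events decrease and have probability at least $\rho$, and $\mathbb Q(x\in\cdot\mid A_t)=p_{it}$. Hence $p_{it}$ is a mixture that puts weight $\mathbb Q(A_{t+1})/\mathbb Q(A_t)$ on $p_{i,t+1}$. It follows that

$$
\sum_{t\ge0}\|p_{i,t+1}-p_{it}\|\le\sum_{t\ge0}\frac{\mathbb Q(A_t)-\mathbb Q(A_{t+1})}{\rho}\le\frac{1-\rho}{\rho}. \tag{3}
$$

Next suppose $j$ observes $i$. Fix a state $x$, and let $Y_{kt}$ be the probability of $x$ announced by agent $k$ at date $t$, viewed as a random variable under $\mathbb Q$. If $l$ observes or equals $k$, then $Y_{kt}$ is known both to $k$ at date $t$ and to $l$ at date $t+1$. Iterated expectations give

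$$
\mathbb E[Y_{l,t+1}\mid Y_{kt}]=Y_{kt}. \tag{4}
$$

Let $y_t=p_{it}(x)$ and $\operatorname{sgn}0=0$. By convexity, the random variable

$$
|Y_{j,t+1}-y_t|-|Y_{it}-y_t|-\operatorname{sgn}(Y_{it}-y_t)\,(Y_{j,t+1}-Y_{it})
$$

is nonnegative. On $\{\theta=s\}$ it equals $|p_{j,t+1}(x)-y_t|$. Its last term has mean zero by (4). Therefore

$$
\rho\,|p_{j,t+1}(x)-p_{it}(x)|\le\mathbb E|Y_{j,t+1}-y_t|-\mathbb E|Y_{it}-y_t|.
$$

By strong connectivity, there is a sequence $j=k_1,\dots,k_n=i$ in which each agent observes or equals her predecessor. Jensen's inequality and (4), applied along this sequence, give $\mathbb E|Y_{j,t+1}-y_t|\le\mathbb E|Y_{i,t+n}-y_t|$. With $z_t=\mathbb E|Y_{it}-y_t|\in[0,1]$, this yields

$$
\rho\,|p_{j,t+1}(x)-p_{it}(x)|\le z_{t+n}-z_t+|y_{t+n}-y_t|.
$$

By telescoping and (3), every partial sum of the right side is at most $n+n(1-\rho)/\rho=n/\rho$. Hence $\sum_t\|p_{j,t+1}-p_{it}\|\le n|X|/\rho^2$ for every link. Combining this with (3) and using the triangle inequality along paths in $G$ gives

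$$
V^G(s)\le K\left(\frac{c}{\mathbb P_S(s)}\right)^2. \tag{5}
$$

This proves necessity in part B. For part A, suppose the total discrepancy is unbounded. Since $\mathcal G$ is finite, there are a network $G$ and profiles $s^k$ with $V^G(s^k)\ge8^k$. If $\mathbb P_S=\sum_{k\ge1}2^{-k}\delta_{s^k}$, no constant $c$ satisfies (5) for all $k$. $\square$

Varying the network therefore adds no restriction across networks. If $\mathbb P_S$ has finite support and an interior rule can be rationalized on each network separately, it can be rationalized on all of them by one prior.

### 3.2 Special Cases

Under *DeGroot's rule*, agent $i$ starts from a belief $\mu_{i0}(s_i)$ and then sets

$$
\mu_{i,t+1}=\sum_jW^G_{ij}\,\mu_{jt}.
$$

Her weights sum to one, are positive exactly on $N_i^G\cup\{i\}$, and depend only on her neighborhood. Equal weights are the leading case. The *log-linear rule* applies the same recursion to log probability ratios.

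**Corollary 1.** *Suppose $\mu^*$ and the date-0 beliefs are bounded away from zero, uniformly in the signals. For every $\mathbb P$, there is one common prior under which Bayesian agents follow DeGroot's rule, $\mathbb P$-almost surely, at all dates and on every strongly connected network of the $n$ agents.*

*If the date-0 beliefs and $\pi_s$ are almost surely within $\eta>0$ of $\mu^*$, this prior can put weight at least $1-C\eta$ on $\mathbb P$. The constant $C$ depends only on $n$, $|X|$, the lower bound on beliefs, and the weights. The same conclusions hold for the log-linear rule.*

*Proof.* Averaging preserves the lower bound on beliefs. Each $W^G$ is irreducible with a positive diagonal, so the largest gap between agents decays geometrically. For $t\ge1$, the date-$t$ term of $V^G$ is at most the largest gap at date $t-1$. Thus $V^G(s)\le C\max_i\|\mu_{i0}(s_i)-\mu^*\|$, and part C of Theorem 1 applies. Under the log-linear rule, log ratios stay within their initial range and converge geometrically. On that range the change of variables is Lipschitz in both directions, so the same bound holds. $\square$

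The corollary allows a continuum of signals, and the true signals may be independent given the state. The next corollary shows that the restrictions in Theorem 1 all concern the long run.

**Corollary 2.** *For every finite $T$, every interior rule agrees through date $T$, on all networks in $\mathcal G$, with a rule that is consistent with Bayesianism for every $\mathbb P$.*

*Proof.* Let everyone announce $\mu^*$ after date $T$. The total discrepancy is then at most $T+2$. $\square$

The following example shows that convergence to a consensus is not sufficient.

**Example 1.** There are two states and finitely many signal profiles. Agents sit on a directed ring and listen less as time passes, as DeMarzo, Vayanos, and Zwiebel (2003) allow:

$$
\mu_{i,t+1}=(1-\lambda_t)\mu_{it}+\lambda_t\mu_{i+1,t},\qquad\lambda_t=\frac{2}{t+6},
$$

with indices modulo $n$. Each update multiplies the $k$th Fourier coefficient of the vector of beliefs by a nonzero factor with squared modulus

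$$
1-2\lambda_t(1-\lambda_t)\big(1-\cos(2\pi k/n)\big).
$$

Suppose date-0 beliefs are interior and the coefficient $k=1$ is nonzero at some profile with positive probability. The largest disagreement is then of exact order $t^{-2(1-\cos(2\pi/n))}$, and so is the largest date-$t$ term of the total discrepancy.

The agents reach consensus on every ring. The exponent exceeds one, however, only when $n\le5$. The rule is therefore Bayesian on rings of at most five agents and is not Bayesian on rings of six or more.

## 4 Discussion

This section reviews the role of the assumptions and considers two variations of the question.

### 4.1 Assumptions

Several assumptions favor the analyst who wants to reject Bayesianism. He knows the true distribution and the updating rule, sees beliefs without noise at every date, and can vary the network. The agents must share a prior and interpret one another correctly. They receive no outside information after date 0 that could explain later revisions.

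Other assumptions limit the scope of the result. The state space is finite, and the construction uses the lower bound on beliefs. The necessity bound (5) does not use that lower bound. For one given $\mathbb P_S$ with infinite support, part C is a sufficient condition and (5) is a necessary condition at atoms; I do not claim a full characterization in that case. The constants have not been optimized and grow with $n$.

Finally, the prior is unrestricted beyond conditions (a) and (b). The one constructed here has infinitely many types with correlated signals, and I do not offer it as a description of what subjects believe. It shows that a test which treats averaging as evidence against Bayesianism must also restrict the prior, for example by assuming that the experimenter's description of the signals is commonly believed.

### 4.2 Alternative Notions of Bayesianism

The first variation forbids agents from believing in signals that do not occur. It covers correct beliefs about the distribution of signals, as well as the support restriction of Shmaya and Yariv (2016) in the form given by Molavi (2021). A standard variance argument then separates averaging from Bayesian updating.

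**Theorem 2.** *Suppose DeGroot's rule is consistent with Bayesianism under a prior whose $\Theta$-marginal is absolutely continuous with respect to $\mathbb P_S$. Then all agents have the same date-0 belief, $\mathbb P$-almost surely.*

*Proof.* Fix a network and a state, and define $Y_{it}$ as before. Let $\ell$ be the strictly positive stationary distribution of the weight matrix $W$. Absolute continuity and (d) give $Y_{i1}=\sum_jW_{ij}Y_{j0}$, $\mathbb Q$-almost surely. Hence

$$
\sum_i\ell_iY_{i1}^2\le\sum_i\ell_iY_{i0}^2,
$$

with equality only if each agent's date-0 belief about that state equals those of her neighbors. Bayesian updating gives $\mathbb EY_{i1}^2\ge\mathbb EY_{i0}^2$ for every $i$. Equality must therefore hold $\mathbb Q$-almost surely. Strong connectivity and (b) complete the proof. $\square$

The second variation coarsens communication. Let $X=\{-1,1\}$, let $\mu^*$ have full support, and fix one network. Agents now announce and observe only guesses of the state. A *guessing rule* is a family of maps $\varphi_{it}(s_i,h_{it})\in X$.

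In Definition 1, replace (c) with the requirement that each guess have conditional $\mathbb Q$-probability at least one half, $\mathbb Q$-almost surely, and more than one half, $\mathbb P$-almost surely. Strictness rules out the trivial explanation in which everyone is always indifferent.

A *node* of agent $i$ is a pair $(s_i,h_{it})$ that has positive true probability under the rule. A *continuation* of a node appends any profile of date-$t$ guesses by her neighbors. The rule obeys the *sure-thing principle* if there is no node all of whose continuations are nodes at which she reverses her guess.

**Theorem 3.** *Fix a strongly connected network, and suppose $\mathbb P_S$ has finite support. A guessing rule is consistent with Bayesianism if and only if it obeys the sure-thing principle.*

*Proof.* The posterior at a node is an average of the posteriors at its continuations. This proves necessity.

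For sufficiency, instruct each type $s_i$ to follow the rule at her nodes. Start with the sum of $\mathbb P$ and its image under $x\mapsto-x$. This measure puts equal mass on the two states at every node.

Consider a node $h$ of agent $i$ at date $t$, with guess $y$. If all continuations of the current node are nodes, move to one at which she still guesses $y$. The sure-thing principle guarantees that one exists. Each move strictly reduces the finite set of true signal profiles leading to the current node. The process therefore stops, at some date $u$, at a node with a continuation that is not a node.

Choose an array $g$ of guesses through date $u$ that agrees with this continuation for $i$'s neighbors and with the rule along this path for $i$ herself. Lemma 3 of the appendix gives a finite family of scenarios in which $s_i$ appears exactly once. In that scenario the state is $y$, the mass is one, and everyone follows $g$ through date $u$. All other types in the family are new, and their instructions are strictly optimal. Add this family, with its masses multiplied by a number $w_t>0$.

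Do this for every node of every agent. Let $k$ be the size of the support of $\mathbb P_S$, so that each agent has at most $k$ nodes per date. Choose the numbers $w_t$ to decrease fast enough that the total mass is finite and

$$
w_t>k\sum_{r>t}w_r\qquad\text{for all }t.
$$

At the node $h$, its own scenario contributes $w_t$ in favor of $y$. A scenario built for an earlier node can reach $h$ only along a path on which the guess is constant, so it also favors $y$. Scenarios built for later nodes contribute at most $k\sum_{r>t}w_r$ in total. Thus $y$ is strictly optimal at $h$.

Wherever no instruction applies, choose a most likely state, recursively in time. Finally, add fully informed types to match $\mu^*$ and normalize, as in Step 3 above. $\square$

Suppose each agent adopts the majority guess among herself and her neighbors, keeping her own guess in a tie. She never switches when all her neighbors agree with her, so the sure-thing principle holds. Majority dynamics is therefore Bayesian in the setting of Theorem 3, even when groups of agents disagree forever. This is compatible with the agreement theorem of Gale and Kariv (2003), which permits disagreement between agents who are indifferent in the limit.

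## Technical Appendix

Lemmas 1 and 2 use the notation in the proof of Theorem 1, with $s$ fixed. The letter $D$ denotes a vector in $\mathbb R^X$ whose coordinates sum to zero. If $a\in\Delta_\varepsilon$ and $w\ge\|D\|/\varepsilon$, then $wa+D$ is nonnegative and has total mass $w$.

**Lemma 1.** *Fix $G\in\mathcal G$. There is a countable family of regular scenarios, of total mass at most $e^{Kv}-1$, that together with the root has zero errors in $G$ at all dates $t>n$. Each of its scenarios contains at most one ordinary type. Its auxiliary types have exit dates greater than $n$ in $G$, and exit at date $n$ with alarm $b$ in every other network.*

*Proof.* The statement fixes the plans in other networks. I therefore describe only plans in $G$, drop the superscript, and count only errors at dates $t>n$.

Since $V^G(s)\le v$, all agents' scripts converge to a common limit $q_\infty\in\Delta_\varepsilon$. For $t>n$, let $q_t$ be the first point in a fixed enumeration of $B$ with $\|q_t-p_{1t}\|\le2^{-t}v$. Set

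$$
e_t=\|q_{t+1}-q_t\|+\sum_i\|q_t-p_{it}\|.
$$

Then $q_t\to q_\infty$, $e_t\le n+1$, and $\sum_{t>n}e_t\le Kv$. Starting from $\alpha_n=0$ and $M_{n+1}=1$, define for $u>n$

$$
\beta_u=\frac{M_u+\alpha_{u-1}}{\varepsilon},\qquad
\alpha_u=\frac n\varepsilon\big((n+1)M_u+e_u\beta_u\big),\qquad
M_{u+1}=M_u+e_u(\alpha_u+\beta_u). \tag{6}
$$

Say that a pattern of errors can be *added at cost* $\kappa$ if scenarios of the stated kind, with total mass at most $\kappa$, change the errors of existing types by exactly that pattern and leave every newly introduced type with zero errors. I prove three claims, in the order listed, by induction on $u>n$. In the first and third, $(\theta_1,\dots,\theta_n)$ is a profile of types.

- $(\mathrm T_u)$ If all $\theta_i$ have exit dates at least $u$ and $w\ge0$, the pattern $-w(q_u-p_{it})$ at $(\theta_i,t)$, for all $i$ and all $t<u$, can be added at cost $w(M_u-1)$.
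- $(\mathrm P_u)$ If $\theta$ has exit date greater than $u$, the pattern $D$ at $(\theta,u)$ alone can be added at cost $\beta_u\|D\|$.
- $(\mathrm C_u)$ If all $\theta_i$ have exit dates greater than $u$, the pattern $D$ at $(\theta_i,t)$, for all $i$ and all $t\le u$, can be added at cost $\alpha_u\|D\|$.

The claim $(\mathrm C_n)$ holds vacuously.

*Claim $(\mathrm T_u)$.* For $n<t<u$,

$$
q_u-p_{it}=\sum_{r=t}^{u-1}(q_{r+1}-q_r)+(q_t-p_{it}).
$$

For each $r$ with $n<r<u$, apply $(\mathrm C_r)$ with vector $-w(q_{r+1}-q_r)$, and apply $(\mathrm P_r)$ to each $\theta_i$ with vector $-w(q_r-p_{ir})$. The cost is at most $w\sum_{n<r<u}e_r(\alpha_r+\beta_r)=w(M_u-1)$.

*Claim $(\mathrm P_u)$.* Let $\theta$ belong to agent $i$. Put $w=\|D\|/\varepsilon$ and $m=wp_{iu}+D$. For each $x$, add a scenario with mass vector $m(x)\delta_x$. It contains $\theta$ and, for each other agent, a new type who exits at $u$ with alarm $\delta_x$. At date $u$, these scenarios add $m-wp_{iu}=D$ to the error of $\theta$ and zero to the errors of the new types.

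At a date $t<u$, the scenario for $x$ adds

$$
m(x)(\delta_x-q_u)+m(x)(q_u-p_{jt})
$$

to the error of its type of agent $j$. Cancel the first term using $(\mathrm C_{u-1})$ and the second using $(\mathrm T_u)$. The total cost is at most $w+w\alpha_{u-1}+w(M_u-1)=\beta_u\|D\|$.

*Claim $(\mathrm C_u)$.* Put $w=n\|D\|/\varepsilon$. Introduce new types $f_1,\dots,f_n$, all exiting at $u$ with alarm $q_u$. Add the following $n+1$ scenarios:

$$
\begin{array}{ll}
\text{types }(\theta_i,f_{-i}),\ \text{for each }i, & \text{with mass vector }wq_u+D;\\[2pt]
\text{types }(f_1,\dots,f_n), & \text{with mass vector }wq_u-(n-1)D.
\end{array}
$$

Type $\theta_i$ receives the additional error $D+w(q_u-p_{it})$ at each $t\le u$. The mass vectors of the scenarios containing $f_j$ sum to $nwq_u$. Her error is therefore $nw(q_u-p_{jt})$ at $t<u$ and zero at $u$.

Apply $(\mathrm T_u)$ to $(\theta_1,\dots,\theta_n)$ with weight $w$ and to $(f_1,\dots,f_n)$ with weight $nw$. Then apply $(\mathrm P_u)$ to each $\theta_i$ with vector $-w(q_u-p_{iu})$. Only the desired pattern remains. The cost is at most

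$$
(n+1)w+(n+1)w(M_u-1)+we_u\beta_u=\alpha_u\|D\|.
$$

This completes the induction.

The costs remain bounded as $u$ grows. Let $A=n(n+1)/\varepsilon$. By (6),

$$
\alpha_u\le A(M_u+e_u\beta_u)\le AM_{u+1}.
$$

Using this at $u-1$ gives $\beta_u\le(1+A)M_u/\varepsilon$. Since $e_u\le n+1$, it follows that $\alpha_u+\beta_u\le KM_u$. Thus $M_{u+1}\le(1+Ke_u)M_u$, and $M_\infty=\lim_uM_u\le e^{Kv}$.

Now consider types who never exit in $G$. The proof of $(\mathrm T_u)$ applies with $u=\infty$. It adds countably many scenarios at cost $w(M_\infty-1)$, and all sums converge absolutely. The proof of $(\mathrm C_u)$ also applies with $u=\infty$. The types $f_j$ then never exit in $G$, the final use of $(\mathrm P_u)$ is omitted, and the cost is at most $AM_\infty\|D\|$.

The root gives agent $i$'s ordinary type the error $(\pi_s-q_\infty)+(q_\infty-p_{it})$. Cancel these two terms using $(\mathrm C_\infty)$ and $(\mathrm T_\infty)$. Since $\|\pi_s-q_\infty\|\le2v$, the cost is at most $(1+2Av)M_\infty-1\le e^{Kv}-1$. $\square$

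**Lemma 2.** *Let $0\le u\le n$, and let $\theta$ be a type of agent $i$ with exit date at least $u$ in every network. Suppose her planned announcements $a^G(\theta,u)$ lie in $\Delta_\varepsilon$ and are $(i,u)$-local. Let $(D^G)$ be an $(i,u)$-local family of zero-sum vectors.*

*There is a finite family of probes of level at most $u$, containing only $\theta$ and new types, that adds $D^G$ to $E^G(\theta,u)$ for every $G$. It changes no other error of $\theta$, its new types have zero errors, and its total mass is at most $K\max_G\|D^G\|$.*

*Proof.* The proof is by induction on $u$. Given a network $H$ and a vector $m\in\mathbb R^X_+$, form one probe for each state $x$, with host $\theta$ and mass vector $m(x)\delta_x$.

If $u=0$, all guests exit at date 0 with alarm $\delta_x$. Locality means that $D=D^G$ and $a=a^G(\theta,0)$ do not depend on $G$. Taking $m=(\|D\|/\varepsilon)a+D$ proves the lemma in this case.

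Let $u\ge1$. In network $G$, let the guest of agent $j$ exit at $u$ with alarm $\delta_x$ if $j\in N_i^H$ and $G\sim_{j,u-1}H$. Otherwise, let her exit at $u-1$ with alarm $b$. These probes are live for $i$ at $(G,u)$ exactly when

$$
N_i^G\subseteq N_i^H\quad\text{and}\quad G\sim_{j,u-1}H\ \text{ for all }j\in N_i^G. \tag{7}
$$

By (2), condition (7) depends only on the $\sim_{iu}$ class of $G$, and it holds on the class of $H$. On any other class where it holds, $|N_i^G|<|N_i^H|$.

Go through the classes in nonincreasing order of the size of $i$'s neighborhood. At each class, choose a representative $H$, and let $R$ be the vector that still has to be added to $E^H(\theta,u)$. Add the probes just described with

$$
m=\frac{\|R\|}{\varepsilon}\,a^H(\theta,u)+R.
$$

They add $R$ on the current class and nothing on earlier classes. On each later class they add a constant vector of norm at most $|m|=\|R\|/\varepsilon$. There are at most $2^{n^2}$ classes. The procedure thus produces the required errors at date $u$ with total mass at most $K\max_G\|D^G\|$.

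The guests have zero errors at date $u$, and no probe is live after $u$. At each date $t<u$, every one of these probes is live for everyone in every network. A probe $\sigma$ adds $m_\sigma-|m_\sigma|a^G(\theta_j,t)$ to the error of its type $\theta_j$ of agent $j$. The planned announcement $a^G(\theta_j,t)$ is either the script or $b$, and the choice depends only on the $\sim_{jt}$ class of $G$. Hence both the announcement and the added error are $(j,t)$-local. The announcement lies in $\Delta_\varepsilon$, and $\theta_j$ has exit date at least $t$ in every network.

The induction hypothesis, with host $\theta_j$, cancels this error using probes of level at most $t$ and mass at most $K|m_\sigma|$. Do this for every probe, agent, and $t<u$. Since $u\le n$, the resulting constant depends only on $n$, $|X|$, and $\varepsilon$. $\square$

The last lemma concerns guesses. Given an array $g=(g_{jt})$, say that a type of agent $j$ is *bound to $g$ through $u$* if she is instructed to guess $g_{jt}$ at every date $t\le u$ at which her history agrees with $g$.

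**Lemma 3.** *Let $u\ge-1$, let $\theta$ be bound to $g$ through $u$, and let $x\in\{-1,1\}$. There is a finite family of scenarios with the following properties. One scenario has unit mass on $x$ and consists of $\theta$ and new types bound to $g$ through $u$. The others contain only new types. If all instructions are obeyed, every instruction given to a new type is strictly optimal, whatever guesses are made where no instruction applies.*

*Proof.* Create the first scenario. If $u=-1$, its new types have no instructions and the claim holds. Otherwise, proceed by induction on $u$. Treat each new type $f$ in the first scenario as follows, where $f$ belongs to agent $j$.

Apply the induction hypothesis to $f$, the array $g$ through $u-1$, and the state $g_{ju}$, and double all masses in the resulting family. At date $u$, type $f$ observes the history prescribed by $g$ both in the first scenario and in the new scenario containing her. The latter has mass two, so $g_{ju}$ is strictly optimal.

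Next take $t=u-1,\dots,0$ in turn. Let $g'$ agree with $g$ through date $t$, except that all agents other than $j$ reverse their date-$t$ guesses. Then $f$ is bound to $g'$ through $t$. Apply the induction hypothesis to $f$, $g'$, and the state $g_{jt}$. Scale the family so that its scenario containing $f$ outweighs all previous scenarios containing her combined. This makes $g_{jt}$ strictly optimal at date $t$. It does not affect her instructed guesses at later dates, because she observes a reversal at date $t$.

Every type introduced by a use of the induction hypothesis appears only within that family. Scaling the family therefore preserves the optimality of her instructions. $\square$
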